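# Beyond the Lovász Hinge: Optimal Approximation Ratios for Learning with Submodular Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lovász hinge made training with submodular losses tractable, but it does not in general reach the Bayes risk. We determine exactly how close to the Bayes risk a tractable method can come. When the loss is an increasing submodular function of the set of mispredictions, the optimal ratio is 3/2, whereas the Lovász hinge has ratio 2. The optimum is approached by a rule that never evaluates the loss: a randomized vote among k sampled label vectors, k odd, has ratio 3/2 + 1/(k+1) for all such losses simultaneously, and also for the Jaccard loss. Without monotonicity the optimal ratio is 3, whereas that of the Lovász hinge is unbounded. It is attained by a new convex surrogate on pairs of labels. Improving either constant requires exponentially many evaluations of the loss, and is impossible in polynomial time for explicitly given losses unless NP = RP. We also determine the optimal ratios when the set function may depend arbitrarily on the ground truth.

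## 1 Introduction

When $p$ binary predictions are judged together, the cost of a further mistake often falls as mistakes accumulate. Yu and Blaschko [1] modeled this by a submodular function of the set of mispredictions. They observed that margin and slack rescaling are intractable for such losses and introduced the Lovász hinge, a convex surrogate whose subgradient costs one sort. It is now widely used for the Jaccard loss in segmentation [2].

Tractable training does not by itself give good predictions. Finocchiaro et al. [3], [4] proved that the Lovász hinge built from a fixed increasing set function is inconsistent unless that function is modular. Zhang [5] showed that a consistent convex surrogate for the Jaccard loss needs exponential dimension. These results concern particular kinds of method. They leave open how small a risk can be guaranteed in polynomial time by any method, convex or not.

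The closest work is that of Gillenwater et al. [6], who study the equivalent problem of finding a median of $m$ label vectors under an increasing submodular loss. For a single set function they obtain the ratio $2-2/m$ and leave open even whether the problem is NP-hard. When the set function depends on the label, they obtain an upper bound of 2 and a lower bound of 4/3. The factor 2 also arises from predicting an independent draw of the label under a metric loss, as in the Cover–Hart inequality [7], [8]. Better ratios are known for individual losses, such as the approximation scheme for the Jaccard median [9]. We know of no constant below 2 for the increasing class, and of no constant at all without monotonicity.

In this work we determine all of these ratios.

| Submodular loss | Increasing | Not necessarily increasing |
|---|---|---|
| One set function for all labels, as in [1, Sec. 2] | **3/2** | **3** |
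| Set function depending on the label | **2** | **no constant** |

*Table 1: The optimal ratio to the Bayes risk in polynomial time. The upper bound of 2 is from [6].*

The ratio 3/2 comes from a simple rule. Draw one label vector, and overwrite its coordinates only where a supermajority of further draws disagrees with it, the size of the supermajority being random. The rule does not depend on the loss, so one predictor serves every loss in the class. Our lower bound shows that, in the worst case, a polynomial-time method gains nothing from knowing the loss.

Section 2 defines the problem and states the main theorem, and Section 3 analyzes existing methods. Section 4 introduces the anchored vote and Section 5 the paired Lovász hinge. Section 6 proves all four lower bounds with one construction. Section 7 transfers the upper bounds to learning from data.

## 2 Submodular Loss Functions

### 2.1 Set functions and losses

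Let $V=\{1,\dots,p\}$ and $\mathcal Y=\{-1,+1\}^p$. A set function $l$ on $V$ is *submodular* if $l(A)+l(B)\ge l(A\cup B)+l(A\cap B)$ for all $A,B$. It is *increasing* if $A\subseteq B$ implies $l(A)\le l(B)$. We consider losses

$$\Delta(y,v)=l_y(\operatorname{mis}(y,v)),\qquad \operatorname{mis}(y,v)=\{j: y^j\ne v^j\},$$

where $y$ is the ground truth and $v$ the prediction. Throughout, every $l_y$ is nonnegative and submodular, with $l_y(\emptyset)=0$.

**Definition 1.** The loss $\Delta$ is

- *increasing* if every $l_y$ is increasing;
- *label-independent* if all $l_y$ equal one function $l$;
- *agreement-based* if $l_y(A)=l_{y'}(A)$ whenever $y$ and $y'$ coincide outside $A$.

Label-independent losses are agreement-based. So is the Jaccard loss (Section 4.3).

The Lovász extension of $l$ is given on $\mathbb R_+^p$ by

$$\hat l(s)=\int_0^\infty l(\{j:s^j>t\})\,dt. \tag{1}$$

It extends to $\mathbb R^p$ by $\hat l(s+t\mathbf 1)=\hat l(s)+t\,l(V)$, and it is convex [10]. We also use that a submodular function can be minimized exactly in strongly polynomial time from a value oracle [11].

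### 2.2 Approximation ratio

For a distribution $P$ on $\mathcal Y$, let $\mathcal R_P(v)=\mathbb E_{y\sim P}\Delta(y,v)$, and let $\mathcal R_P^*=\min_v\mathcal R_P(v)$ be the Bayes risk.

**Definition 2.** A *decoder* receives an oracle for $\Delta$ and a list $y_1,\dots,y_m\in\mathcal Y$, possibly with repetitions. It returns a possibly random $v\in\mathcal Y$. It has *ratio* $\rho$ on a class of losses if $\mathbb E\,\mathcal R_P(v)\le\rho\,\mathcal R_P^*$ for every loss in the class and every list, where $P$ is uniform on the list.

Any learning algorithm yields a decoder: take an input space with one point and draw the training labels from the list. Lower bounds for decoders therefore apply to every learner, whatever its surrogate or hypothesis class. Section 7 treats the converse direction.

**Theorem 1.** *Consider any of the four classes in Table 1, reading "no constant" as $\infty$.*

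1. *If the entry is finite, a deterministic polynomial-time decoder has that ratio.*
2. *For every constant $\rho$ below the entry, a decoder with ratio $\rho$ makes $2^{\Omega(p)}$ oracle calls in the worst case.*
3. *If the loss is given as a Boolean circuit, no randomized polynomial-time decoder has such a ratio $\rho$ unless NP = RP.*

*Parts 2 and 3 hold already for lists whose length depends only on $\rho$.*

Part 1 is proved in Section 3.2, Corollary 2 and Proposition 3. Parts 2 and 3 are Propositions 4 and 5.

## 3 Existing Methods

### 3.1 The Lovász hinge

For a score vector $u\in\mathbb R^p$, the Lovász hinge [1] is $\hat l_y((\mathbf 1-u\odot y)_+)$ if the loss is increasing, and $(\hat l_y(\mathbf 1-u\odot y))_+$ otherwise. Here $\odot$ is the coordinatewise product. A *link* converts $u$ into a prediction. We allow it to be random and to depend on the loss. The next proposition quantifies the abstention phenomenon identified in [3], [4].

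**Proposition 1.** *For an increasing loss, the sign of any minimizer of the expected Lovász hinge has risk at most $2\mathcal R_P^*$. On label-independent losses, no link achieves a constant below 2 in the increasing case, or any constant in the general case.*

*Proof.* Let the loss be increasing. The vector $\mathbf 1-u\odot y$ is at least 1 on $\operatorname{mis}(y,\operatorname{sign}u)$, so by (1) the hinge is at least $\Delta(y,\operatorname{sign}u)$. At $u\in\mathcal Y$ it equals $2\Delta(y,u)$. This proves the first claim.

For $z\in\mathcal Y$, let $P_z$ draw uniformly from $\{z,-z\}$ with probability $1-\varepsilon$, and uniformly from $\mathcal Y$ otherwise. The average of $P_z$ over $z$ is uniform.

Take $p\ge2$ and $l(A)=\mathbf 1[A\neq\emptyset]$. The hinge is $\max_i(1-u^iy^i)_+$, which equals 1 at $u=0$. Suppose $u^j\ne0$. The hinge is at least $1-u^jy^j$, whose mean under $P_z$ is 1. The inequality is strict when $u^jy^j>0$ and $u^iy^i\le0$ for some other $i$, an event of positive probability. Thus $u=0$ is the unique minimizer for every $z$. The output of the link does not depend on $z$, so for some $z$ its risk is at least $1-2^{-p}$. Predicting $z$ has risk at most $(1+\varepsilon)/2$.

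Now take $p=2$ and $l(A)=\mathbf 1[|A|=1]$. The hinge is $|u^1y^1-u^2y^2|$, and again $u=0$ is the unique minimizer. For some $z$ the link has risk at least $1/2$, while predicting $z$ has risk $\varepsilon/2$. ∎

### 3.2 Splitting the errors

The Union-Split algorithm of [6] minimizes the expectation of $l_y(\text{false positives})+l_y(\text{false negatives})$. This is a submodular function of the set of positive predictions. For an increasing loss it lies between $\mathcal R_P$ and $2\mathcal R_P$, by subadditivity and monotonicity. This gives the upper bound of 2 in Table 1.

## 4 Anchored Vote

### 4.1 Greedy marginals

Our analysis uses the marginal gains of Edmonds' greedy algorithm [12], which also define the Lovász hinge. Write $S_{<j}=S\cap\{1,\dots,j-1\}$ and

$$\mu_j(S)=l(S_{<j}\cup\{j\})-l(S_{<j}).$$

**Lemma 1.** *Let $l$ be submodular with $l(\emptyset)=0$. Then*

*(a) $l(S)=\sum_{j\in S}\mu_j(S)$;*

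*(b) $\mu_j(S')\le\mu_j(S)$ whenever $S_{<j}\subseteq S'$;*

*(c) $l(A\cup E)\le l(A)+\sum_{j\in E\setminus A}\mu_j(E)$.*

*Proof.* The sum in (a) telescopes, and (b) is the diminishing returns property. For (c), add the elements of $E\setminus A$ to $A$ in increasing order. When $j$ is added, the current set contains $E_{<j}$, so the gain is at most $\mu_j(E)$. ∎

### 4.2 The rule and its risk

**Definition 3.** Let $k$ be odd, and put $N=k+1$ and $\alpha=\frac12+\frac1N$. The *anchored vote* of $k$ label vectors is computed as follows.

1. Choose one of them uniformly at random as the *anchor*.
2. Independently choose a threshold $\tau\in\{N/2,\dots,k\}$ with
$$\Pr(\tau\ge s)=\frac{\alpha k}{s}\qquad\text{for integers } N/2<s\le k. \tag{2}$$
3. At each coordinate, if at least $\tau$ of the other $k-1$ vectors share a value, output that value. Otherwise output the value of the anchor.

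Equation (2) defines a distribution, since its right side is decreasing and equals $k/N<1$ at $s=N/2+1$. Step 3 is unambiguous because $2\tau>k-1$. The rule takes $O(kp)$ time and makes no oracle calls.

The central result is a leave-one-out inequality that holds for arbitrary label vectors.

**Proposition 2.** *Let $\Delta$ be increasing and agreement-based, and let $y_1,\dots,y_N,z\in\mathcal Y$. Choose $a$ uniformly from $\{1,\dots,N\}$, and let $v$ be the anchored vote of $(y_i)_{i\ne a}$. Then*

$$\mathbb E\,\Delta(y_a,v)\le\Big(\frac32+\frac1N\Big)\cdot\frac1N\sum_{i=1}^N\Delta(y_i,z).$$

*Proof.* Put $l=l_z$ and $A_i=\operatorname{mis}(y_i,z)$. As $y_i$ and $z$ coincide outside $A_i$, we have $\Delta(y_i,z)=l(A_i)$.

Let $e_j$ be the number of sets $A_i$ that contain $j$. The rule treats all coordinates alike, so we may number them such that $e_1\ge\dots\ge e_p$. Define

$$c_j=\frac1N\sum_{i:\,j\in A_i}\mu_j(A_i).$$

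These numbers are nonnegative since $l$ is increasing, and Lemma 1(a) gives

$$\sum_jc_j=\frac1N\sum_il(A_i)=\mathbb E\,l(A_a). \tag{3}$$

We first bound the mispredictions. Let $b$ be the index of the anchor. Then $(a,b)$ is uniform over the $Nk$ ordered pairs of distinct indices, independently of $\tau$. Put

$$E=\{j:e_j\ge\tau\}\ \cup\ \{j\in A_b: e_j\ge N-\tau\}.$$

We claim that $\operatorname{mis}(v,z)\subseteq A_a\cup E$. Let $v^j\ne z^j$ and $j\notin A_a$.

- If $v^j$ was set by the vote, at least $\tau$ labels differ from $z$ at $j$, so $e_j\ge\tau$.
- Otherwise $v^j=y_b^j$, so $j\in A_b$. At most $\tau-1$ of the labels other than $y_a,y_b$ equal $z^j$ at $j$. Counting $y_a$ as well gives $N-e_j\le\tau$.

In both cases $j\in E$, which proves the claim. Hence $\operatorname{mis}(y_a,v)\subseteq A_a\cup E$. Monotonicity, the agreement property and Lemma 1(c) now give

$$\Delta(y_a,v)\le l_{y_a}(A_a\cup E)=l(A_a\cup E)\le l(A_a)+\sum_jG_j,\qquad G_j=\mathbf 1[j\in E\setminus A_a]\,\mu_j(E).$$

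By (3), it suffices to show that $\mathbb E\,G_j\le\alpha c_j$ for each $j$.

Fix $j$ and write $e=e_j$. If $e=0$ then $j\notin E$, and if $e=N$ then $j\in A_a$. In either case $G_j=0$. So let $1\le e\le k$ and condition on $\tau$. There are three cases.

1. If $e\ge\tau$, the ordering implies $E\supseteq\{1,\dots,j\}$. By Lemma 1(b), $\mu_j(E)\le\mu_j(A_i)$ for every $i$. Averaging over the $e$ sets that contain $j$ gives $\mu_j(E)\le Nc_j/e$. Since $\Pr(j\notin A_a)=(N-e)/N$,
$$\mathbb E[G_j\mid\tau]\le\frac{N-e}{e}\,c_j.$$

2. If $N-\tau\le e<\tau$, then $j\in E$ exactly when $j\in A_b$. The ordering implies $(A_b)_{<j}\subseteq E$, so $\mu_j(E)\le\mu_j(A_b)$. Therefore
$$\mathbb E[G_j\mid\tau]\le\frac1{Nk}\sum_{a:\,j\notin A_a}\ \sum_{b:\,j\in A_b}\mu_j(A_b)=\frac{N-e}{k}\,c_j.$$

3. If $e<N-\tau$, then also $e<\tau$. Thus $j\notin E$ and $G_j=0$.

It remains to average over $\tau$. If $e<N/2$, case 1 cannot occur, and (2) gives

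$$\mathbb E\,G_j\le\Pr(\tau\ge N-e)\,\frac{N-e}{k}\,c_j=\alpha c_j.$$

If $e\ge N/2$, case 3 cannot occur, and

$$\mathbb E\,G_j\le(N-e)\Big[\frac1e-\Pr(\tau\ge e+1)\Big(\frac1e-\frac1k\Big)\Big]c_j=\frac{N-e}{e}\Big[1-\alpha\,\frac{k-e}{e+1}\Big]c_j.$$

The equality follows from (2) when $e<k$. When $e=k$, the subtracted terms vanish on both sides. The last coefficient of $c_j$ is at most $\alpha$ exactly when

$$(N-e)(e+1)\le\alpha\,\big[e(e+1)+(N-e)(k-e)\big]. \tag{4}$$

Write $N=2h$ and $e=h+t$ with $t\ge0$, so that $\alpha=(h+1)/(2h)$. The left side of (4) is $h(h+1)-t(t+1)$. The right side is $h(h+1)+\frac{h+1}{h}\,t(t+1)$. Thus (4) holds. ∎

**Corollary 1.** *Let $v$ be the anchored vote of $k$ independent draws from any distribution $P$. For every increasing agreement-based loss,*

$$\mathbb E\,\mathcal R_P(v)\le\rho_k\,\mathcal R_P^*,\qquad \rho_k=\frac32+\frac1{k+1}.$$

*Proof.* Apply Proposition 2 to $N$ independent draws from $P$ and a minimizer $z$ of $\mathcal R_P$, and take expectations. ∎

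For $k=1$ this is the Cover–Hart factor 2. Three draws give $7/4$ and nine give $8/5$, whatever the value of $p$. The proof does not use that coordinates are binary, so Proposition 2 and Corollary 1 hold over any finite alphabet.

**Corollary 2.** *A deterministic decoder has ratio $3/2$ on increasing agreement-based losses, using $O(m^2p)$ oracle calls.*

*Proof.* For $y$ in the list and $\theta\in(\frac12,1]$, define $v(y,\theta)$ as follows. Its $j$th coordinate is the value that has marginal probability at least $\theta$ under $P$, if there is one, and $y^j$ otherwise. There are at most $m(p+1)$ such candidates. The decoder returns one of least risk, which we denote by $r$.

Consider the anchored vote of $k\ge3$ draws from $P$, with anchor $y$. If $\tau=k$, its output is $y=v(y,1)$. If $\tau<k$, its output is $v(y,\tau/(k-1))$, unless $\tau$ lies between the number of votes for some value at some coordinate and the expectation of that number. Each of these $2p$ intervals has expected length $O(\sqrt k)$. By (2), each value $\tau<k$ has probability $O(1/k)$.

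The vote therefore returns a candidate with probability $1-O(p/\sqrt k)$. Corollary 1 gives $(1-O(p/\sqrt k))\,r\le\rho_k\mathcal R_P^*$. Letting $k\to\infty$ completes the proof. ∎

### 4.3 Jaccard loss

Let $Y$ be the set of positive coordinates of $y$. With the convention $0/0=0$, the Jaccard loss has

$$l_y(A)=\frac{|A|}{|A|+|Y\setminus A|}.$$

This depends on $y$ only outside $A$, so the loss is agreement-based. It is submodular [1] and increasing. Both properties can be seen from the MinHash identity [13]. Order $V$ at random, and let $C$ be the initial segment ending at the first element of $Y$, with $C=V$ if $Y=\emptyset$. Then $l_y(A)=\Pr(A\cap C\ne\emptyset)$, an average of increasing submodular functions. Corollary 1 thus covers the Jaccard loss, with the same predictor as for all other losses in the class.

## 5 Paired Lovász Hinge

We now consider label-independent losses that need not be increasing. Here the loss has to be consulted. Let $P$ be uniform on $(-1,-1)$, $(-1,+1)$ and $(+1,+1)$. For $l(A)=\mathbf 1[A=\{1\}]$, the only prediction of zero risk is $(-1,-1)$. For $l(A)=\mathbf 1[A=\{2\}]$, it is $(+1,+1)$. Both functions are submodular, so a rule that ignores the loss has no finite ratio.

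**Definition 4.** For $u\in[-1,1]^p$ and $y,y'\in\mathcal Y$, put $s=(\mathbf 1-u\odot y)/2$ and $D=\operatorname{mis}(y,y')$. The *paired Lovász hinge* is

$$\mathbf L_2(u;y,y')=\hat l(s)+\hat l\big(\min(s,\mathbf 1_{V\setminus D})\big)+\hat l\big(\max(s,\mathbf 1_D)\big).$$

We write $\mathbf L_2(u;P)$ for its mean over independent $y,y'\sim P$.

The first term is half the Lovász hinge. The other two replace the coordinates of $s$ in $D$ by 0 and by 1, respectively. All three arguments are affine in $u$, so $\mathbf L_2$ is convex, and a subgradient costs $O(p\log p)$ time and $O(p)$ oracle calls.

Define the submodular function $H_D(A)=l(A)+l(A\setminus D)+l(A\cup D)$. For $u\in\{-1,0,1\}^p$, let $W=\{j:u^j=-y^j\}$ and $Z=\{j:u^j=0\}$. Then (1) gives

$$2\,\mathbf L_2(u;y,y')=H_D(W)+H_D(W\cup Z). \tag{5}$$

We minimize over such $u$ by the variable-doubling argument familiar from submodular vertex cover [14], [15].

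**Lemma 2.** *If $P$ is uniform on a given list, a minimizer of $\mathbf L_2(\cdot\,;P)$ over $\{-1,0,1\}^p$ can be found by one submodular minimization on $2p$ elements.*

*Proof.* For $F\subseteq V\times\{-1,+1\}$, let

$$\Phi(F)=\mathbb E_{y,y'}\Big[H_D(\{j:(j,-y^j)\in F\})+H_D(\{j:(j,y^j)\notin F\})\Big].$$

As a map of $F$, the first argument preserves unions and intersections, and the second exchanges them. Hence $\Phi$ is submodular. It can be evaluated with $O(m^2)$ oracle calls. For $F_u=\{(j,u^j):u^j\ne0\}$, Equation (5) gives $\Phi(F_u)=2\,\mathbf L_2(u;P)$.

Let $F^*=\{(j,b):(j,-b)\notin F\}$. Passing from $F$ to $F^*$ swaps the two arguments, so $\Phi(F^*)=\Phi(F)$. Also $(F\cap F^*)^*=F\cup F^*$. Consequently

$$2\Phi(F\cap F^*)=\Phi(F\cap F^*)+\Phi(F\cup F^*)\le2\Phi(F).$$

If $F$ minimizes $\Phi$, then so does $F\cap F^*$. This set contains at most one pair $(j,b)$ for each $j$, so it has the form $F_u$. ∎

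Where $u$ abstains, we copy a sampled label or its negative. For $y'\in\mathcal Y$, let $v_\pm(y')$ equal $u$ outside $Z$ and $\pm y'$ on $Z$.

**Proposition 3.** *For every label-independent loss and every $u\in\{-1,0,1\}^p$,*

$$\tfrac12\,\mathbb E_{y'\sim P}\big[\mathcal R_P(v_+(y'))+\mathcal R_P(v_-(y'))\big]\le\mathbf L_2(u;P).$$

*The minimum of the right side is at most $3\mathcal R_P^*$. Hence taking $u$ from Lemma 2 and returning the best of the $2m$ vectors $v_\pm(y_i)$ gives a decoder with ratio 3.*

*Proof.* Put $B=W\cup Z$. The two sets of mispredictions are

$$\operatorname{mis}(y,v_+(y'))=W\cup(Z\cap D)=(W\cup D)\cap B,$$
$$\operatorname{mis}(y,v_-(y'))=W\cup(Z\setminus D)=W\cup(B\setminus D).$$

For a nonnegative submodular function, both $l(S\cap S')$ and $l(S\cup S')$ are at most $l(S)+l(S')$. The sum of the two losses is therefore at most

$$l(W\cup D)+l(B)+l(W)+l(B\setminus D)\le H_D(W)+H_D(B).$$

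Together with (5), this proves the first claim.

Now let $z$ minimize $\mathcal R_P$, and put $A=\operatorname{mis}(y,z)$ and $A'=\operatorname{mis}(y',z)$. Then $D=A\triangle A'$, so

$$\mathbf L_2(z;y,y')=l(A)+l(A\cap A')+l(A\cup A')\le2\,l(A)+l(A').$$

Taking expectations gives $\mathbf L_2(z;P)\le3\mathcal R^*_P$. ∎

## 6 Matching Lower Bounds

We hide a good prediction by lowering a simple submodular function near a few sets. This technique goes back to [16], [17], and our label-dependent functions are essentially those of [17], [18]. The label-independent case is more constrained, because one function must be lowered near many sets at once, and submodularity limits the depth. We obtain the full gap by giving each label private coordinates. These cost nothing at the hidden prediction, and add one unit to the loss of the predictions that can be found efficiently.

### 6.1 Construction

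Two switches $\lambda,\sigma\in\{0,1\}$ select the class. The loss will be increasing if $\lambda=0$, and label-independent if $\sigma=1$. The entries of Table 1 are the four values of

$$\frac{2+\sigma}{1+\sigma-\lambda}. \tag{6}$$

Fix a rational $\delta\in(0,1)$. Let $m=2^r-1$ be the least number of this form with $8/\sqrt m\le\delta$, and let $I=\mathbb F_2^r\setminus\{0\}$. The base set $V$ is the disjoint union of

$$U=\{1,\dots,n\}\times\mathbb F_2^r,\qquad S=\{s_i:i\in I\},\qquad T=\{t_i:i\in I\},$$

and any number of padding elements. Write $\nu(A)=|A\cap U|/|U|$.

We identify a vector in $\mathcal Y$ with its set of positive coordinates, so that $\operatorname{mis}(y,v)=y\triangle v$. The list consists of the $m$ labels

$$y_i=\{(j,z)\in U:\langle i,z\rangle=1\}\ \cup\ \{s_i\}\ \cup\ (T\setminus\{t_i\}),\qquad i\in I.$$

For a word $c\in\{0,1\}^n$, the hidden prediction is $v_c=\{(j,z)\in U:c_j=1\}$. Its misprediction sets are $B_i=y_i\triangle v_c$. Two distinct elements of $I$ are linearly independent, so

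$$\nu(B_i)=\tfrac12,\qquad\nu(B_i\cap B_{i'})=\tfrac14\quad(i\ne i').$$

Define

$$d(A,B)=4\nu(A\setminus B)+\sigma|(A\setminus B)\cap S|+\lambda\Big(4\nu(B\setminus A)+\sigma|(B\setminus A)\cap T|\Big),$$

and put $\gamma=(2+\sigma)(1-\lambda)$ and $\kappa=1+\sigma-\lambda+\delta$. For $J\subseteq I$, let

$$l_0(A)=\min\{d(A,\emptyset),\ \gamma+d(A,V)\},\qquad l_{c,J}(A)=\min\Big\{l_0(A),\ \min_{i\in J}\big(\kappa+d(A,B_i)\big)\Big\}.$$

Let $\Delta_0$ be the label-independent loss given by $l_0$. The planted loss $\Delta_c$ is defined as follows.

- If $\sigma=1$, it uses $l_{c,I}$ for every label.
- If $\sigma=0$, it uses $l_{c,\{i\}}$ for the label $y_i$, and $l_0$ for labels outside the list.

In both cases, $v_c$ has risk at most $\kappa$ under $\Delta_c$.

**Lemma 3.** *The set functions used by $\Delta_0$ and $\Delta_c$ are nonnegative, submodular and zero at $\emptyset$. They are increasing if $\lambda=0$.*

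*Proof.* Only submodularity needs an argument. The function $d$ satisfies the triangle inequality, and

$$d(A\cap A',B\cap B')+d(A\cup A',B\cup B')\le d(A,B)+d(A',B'). \tag{7}$$

Both facts can be checked one element at a time. For (7), use that $(x,x')\mapsto(x-x')_+$ is submodular on $\{0,1\}^2$.

Each of our functions has the form $l(A)=\min_B(\pi(B)+d(A,B))$. Here $B$ ranges over the *centers* $\emptyset$, $V$ and some of the $B_i$, with prices $\pi$ equal to $0$, $\gamma$ and $\kappa$. We claim that any two centers satisfy

$$l(B\cap B')+l(B\cup B')\le\pi(B)+\pi(B'). \tag{8}$$

This is immediate if they are nested. Otherwise they are $B_i$ and $B_{i'}$ with $i\ne i'$, and $\sigma=1$. Their intersection has measure $1/4$ and misses $S$, so its value is at most 1. Their union has measure $3/4$ and contains $T$, so its value is at most $\gamma+\lambda$. The sum is at most $4-2\lambda\le2\kappa$, which proves (8).

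The triangle inequality gives $l(A)\le l(C)+d(A,C)$ for all $A,C$. Let $B,B'$ be optimal centers for $A,A'$. Apply this inequality to the pairs $(A\cap A',B\cap B')$ and $(A\cup A',B\cup B')$, and add. By (7) and (8),

$$l(A\cap A')+l(A\cup A')\le\pi(B)+\pi(B')+d(A,B)+d(A',B')=l(A)+l(A').\qquad∎$$

**Lemma 4.** *Under $\Delta_0$, every prediction has risk at least $2+\sigma-\delta$.*

*Proof.* Fix $v$, put $A_i=y_i\triangle v$, and write $\nu(A_i)=(1-\beta_i)/2$. Then $\beta_i$ is the inner product in $L^2(\nu)$ of $(-1)^{\mathbf 1_v}$ with the function $(j,z)\mapsto(-1)^{\langle i,z\rangle}$. These functions are orthonormal, so $\sum_i\beta_i^2\le1$ and $\sum_i|\beta_i|\le\sqrt m$.

There is at most one $i$ with $A_i\cap S=\emptyset$, and at most one with $T\subseteq A_i$. For every other $i$,

$$d(A_i,\emptyset)\ge2+\sigma-2\beta_i,\qquad\gamma+d(A_i,V)\ge2+\sigma+2\lambda\beta_i,$$

so $l_0(A_i)\ge2+\sigma-2|\beta_i|$. The risk is thus at least $2+\sigma-2/\sqrt m-6/m\ge2+\sigma-\delta$. ∎

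**Lemma 5.** *If $l_{c,J}(A)\ne l_0(A)$, then $\nu(A\triangle B_i)<\frac12-\frac\delta4$ for some $i$.*

*Proof.* Choose $i$ with $\kappa+d(A,B_i)<l_0(A)$. Put $\xi=\nu(A\setminus B_i)$, $\zeta=\nu(B_i\setminus A)$ and

$$w=\sigma|(A\setminus B_i)\cap S|+\lambda\sigma|(B_i\setminus A)\cap T|.$$

Then $d(A,B_i)=4\xi+4\lambda\zeta+w$ and $\nu(A)=\frac12+\xi-\zeta$. The set $B_i$ contains one element of $S$ and omits one element of $T$. Hence

$$2\,l_0(A)\le d(A,\emptyset)+\gamma+d(A,V)\le2(2+\sigma)+4(1-\lambda)(\xi-\zeta)+w.$$

The left side exceeds $2\kappa+8\xi+8\lambda\zeta+2w$. Rearranging and using $w\ge0$, we obtain

$$4(1+\lambda)(\xi+\zeta)<2(1+\lambda)-2\delta.$$

Since $\lambda\le1$, this gives $\xi+\zeta<\frac12-\frac\delta4$. ∎

### 6.2 Oracle complexity

For a constant $\rho\ge1$ below (6), fix $\delta$ so small that

$$\rho\kappa<2+\sigma-2\delta. \tag{9}$$

**Proposition 4.** *A randomized decoder with ratio $\rho$ on the class selected by $\lambda,\sigma$ makes $\exp(\Omega(\delta^4p))$ oracle calls in the worst case, for all large $p$.*

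*Proof.* Take $n=\lfloor(p-2m)/(m+1)\rfloor=\Omega(\delta^2p)$ and choose $c$ uniformly. For fixed $A$ and $i$, the quantity $\nu(A\triangle B_i)$ is an average of $n$ independent variables in $[0,1]$ of mean $1/2$, one for each bit of $c$. By Hoeffding's inequality and a union bound over $i$, the conclusion of Lemma 5 holds for $A$ with probability at most $m\,e^{-n\delta^2/8}$.

Suppose the decoder makes at most $q=e^{n\delta^2/16}$ calls. Fix its random bits and run it on $\Delta_0$. Consider the sets that it queries, together with the $m$ misprediction sets of its output. None of these depends on $c$. With probability at least $1-(q+m)\,m\,e^{-n\delta^2/8}=1-o(1)$, every $l_{c,J}$ agrees with $l_0$ on all of them.

On that event, the decoder returns the same output on $\Delta_c$, and this output has risk at least $2+\sigma-\delta$ by Lemma 4. Averaging over the random bits and over $c$, we find for large $p$ a word $c$ for which the expected risk is at least $2+\sigma-2\delta$. The Bayes risk is at most $\kappa$, so this contradicts (9). ∎

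The proposition places no limit on running time. In particular, the constant $3/2$ is optimal among rules that ignore the loss, even if they know $P$ and have unlimited computation.

### 6.3 Explicitly given losses

We follow the method of Dobzinski and Vondrák [19] for converting query bounds into computational hardness. It uses two known results.

- For each fixed $\varepsilon>0$ there is a binary code $\mathrm{Enc}$, computable in polynomial time, with the following property. Given any word, one can list in polynomial time all messages whose codewords are within relative distance $\frac12-\varepsilon$ of it [20].
- Suppose a randomized polynomial-time algorithm always rejects unsatisfiable formulas, and accepts uniquely satisfiable formulas with probability bounded away from zero. Then NP = RP [21].

**Proposition 5.** *Suppose a randomized polynomial-time decoder has ratio $\rho$ whenever it is given a circuit computing a loss in the class selected by $\lambda,\sigma$. Then NP = RP.*

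*Proof.* Let $\varphi$ be a formula with at most one satisfying assignment. Use the code with $\varepsilon=\delta/4$ on assignments of $\varphi$, and let $n$ be its block length.

We evaluate a loss at $(y,v)$ as follows. Put $A=y\triangle v$. For each $i\in I$ and $z\in\mathbb F_2^r$, list-decode the word

$$\big(\mathbf 1[(j,z)\in A\triangle y_i]\big)_{j=1}^n$$

and test each listed message on $\varphi$. If a satisfying assignment $\omega$ is found, return $\Delta_{\mathrm{Enc}(\omega)}(y,v)$. Otherwise return $\Delta_0(y,v)$. A circuit for this procedure can be built in polynomial time.

If $\varphi$ is unsatisfiable, the circuit computes $\Delta_0$. Suppose instead that $\omega$ satisfies $\varphi$, and let $c=\mathrm{Enc}(\omega)$. The quantity $\nu(A\triangle B_i)$ is the average over $z$ of the relative distance from $c$ to the displayed word. By Lemma 5, the procedure finds $\omega$ whenever $\Delta_c(y,v)\ne\Delta_0(y,v)$. The circuit therefore computes $\Delta_c$.

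Run the decoder, and accept if its output has risk below $2+\sigma-\delta$. By Lemma 4, an unsatisfiable formula is never accepted. For a satisfiable formula the expected risk is at most $\rho\kappa$. By (9) and Markov's inequality, we then accept with probability at least $\delta/3$. ∎

This completes the proof of Theorem 1. Adding $\eta|A|/p$ to every set function changes each risk by at most $\eta$. The lower bounds therefore also hold for the strictly positive functions considered in [6].

## 7 Learning from Data

Let $(x,y)$ have any joint distribution, with conditional distributions $P_x$. For a possibly random predictor $f$, write $\mathcal R(f)=\mathbb E\,\Delta(y,f(x))$. Let $\mathcal R^*=\mathbb E_x\mathcal R^*_{P_x}$ and $M=\max\Delta$. We obtain the labels needed by our rules either from a fitted model or from the training set.

**Proposition 6.** *Let $Q_x$ be a model of $P_x$ with mean total variation error $\epsilon=\mathbb E_x\mathrm{TV}(P_x,Q_x)$. Given $x$, draw $k$ independent labels from $Q_x$.*

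*(a) Their anchored vote $f$ satisfies $\mathcal R(f)\le\rho_k\mathcal R^*+3M\epsilon$ for every increasing agreement-based loss.*

*(b) A decoder with ratio $\rho$ applied to them gives $\mathcal R(f)\le\rho\mathcal R^*+(1+\rho)M\epsilon+M\sqrt{p/k}$.*

*Proof.* Fix $x$. The risks of any prediction under $P_x$ and $Q_x$ differ by at most $M\,\mathrm{TV}(P_x,Q_x)$, and so do the Bayes risks. Part (a) follows from Corollary 1 for $Q_x$, since $1+\rho_k\le3$.

For (b), let $\hat Q$ be the empirical distribution of the draws. Then $\mathbb E\,\mathcal R^*_{\hat Q}\le\mathcal R^*_{Q_x}$. Hoeffding's lemma and the maximal inequality over $2^p$ predictions give

$$\mathbb E\max_v\big(\mathcal R_{Q_x}(v)-\mathcal R_{\hat Q}(v)\big)\le M\sqrt{p\ln2/(2k)}.$$

The output thus has expected risk at most $\rho\mathcal R^*_{Q_x}+M\sqrt{p/k}$ under $Q_x$. We pass to $P_x$ as before and average over $x$. ∎

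Such a model can be trained with a convex loss. A probabilistic classifier chain [22] minimizes

$$\sum_{j=1}^p\log\Big(1+\exp\big(-y^j\,g^j(x,y^1,\dots,y^{j-1})\big)\Big),$$

which is convex in the scores $g^j$, and it is sampled in one pass. Its excess logistic risk $\mathcal E$ over all measurable scores equals $\mathbb E_x\mathrm{KL}(P_x\|Q_x)$. Pinsker's and Jensen's inequalities give $\epsilon\le\sqrt{\mathcal E/2}$. One chain followed by the anchored vote therefore satisfies

$$\mathcal R(f)\le\Big(\frac32+\frac1{k+1}\Big)\mathcal R^*+3M\sqrt{\mathcal E/2}$$

for all increasing agreement-based losses at once. The model can also be dispensed with.

**Corollary 3.** *Let $x$ take values in a Euclidean space, and fix an odd $k$. Let $f_n(x)$ be the anchored vote of the labels of the $k$ nearest neighbors of $x$ among $n$ i.i.d. training examples. For every distribution and every increasing agreement-based loss,*

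$$\limsup_{n\to\infty}\ \mathbb E\,\mathcal R(f_n)\le\rho_k\mathcal R^*.$$

*Proof.* Let $x_{(1)},\dots,x_{(k)}$ be the neighbors. Given the inputs, their labels are independent, and their joint law is within total variation $\sum_i\mathrm{TV}(P_{x_{(i)}},P_x)$ of $P_x^{\otimes k}$. For every integrable $\phi$, we have $\sum_{i\le k}\mathbb E|\phi(x_{(i)})-\phi(x)|\to0$ [23, Ch. 5]. Applying this to the finitely many functions $x\mapsto P_x(y)$ shows that the expected total variation tends to zero. The claim follows from Corollary 1. ∎

## 8 Discussion & Conclusion

We have determined how well the submodular losses of [1] can be optimized in polynomial time. No efficient method is consistent for the whole class unless NP = RP, so some loss of accuracy is unavoidable. The Lovász hinge nevertheless loses more than is necessary. Its ratio of 2 can be improved to 3/2 for increasing losses, and its unbounded ratio to 3 in general, and both constants are optimal. When an increasing set function may vary arbitrarily with the ground truth, the ratio 2 of the Lovász hinge is the best possible.

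Both improvements use a sampled label vector to keep uncertain coordinates coherent with one another. In the examples of Proposition 1, this is exactly the information that the minimizer of the hinge discards.

Our constants are worst cases over classes of losses, and a particular loss may admit a better ratio, as the Hamming and Jaccard losses do. The learning guarantees compare with the Bayes risk, and require an accurate conditional model or enough data for nearest neighbors. We have not evaluated the rules empirically. It remains open whether the term $1/(k+1)$ in Corollary 1 is necessary, and which ratios can be achieved relative to the best predictor in a restricted class.
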